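\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\HK}{\mathrm{HK}}
\newcommand{\W}{\mathrm{W}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Log}{\mathrm{Log}}
\newcommand{\NF}{\mathrm{NF}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\Pot}{\mathcal{H}}
\newcommand{\Mp}{\mathcal{M}_+}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\DeclareMathOperator{\Hess}{Hess}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\inte}{int}

\title{The Range of the Hellinger--Kantorovich Logarithm\\ and a Sphere Theorem}
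\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study when linearized Hellinger--Kantorovich embeddings, taken at a reference measure with positive density, can be averaged. For a closed Riemannian manifold of dimension at least two whose diameter exceeds the maximal transport distance $\pi/2$, we prove that the range of the logarithmic map is convex if and only if the manifold is the unit sphere. In this class the unit sphere is also the only manifold on which all logarithms between smooth positive densities are continuous, and the only one whose Hellinger--Kantorovich space has non-negative cross-curvature. The threshold is sharp: a round sphere has these properties exactly when its radius is $1$ or at most $1/2$. On convex Euclidean domains of dimension at least two that contain a ball of radius $\pi/2$, we determine all continuous pointwise operations that preserve the range.
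\end{abstract}

\section{Introduction}
\subsection{Overview}
Linearized optimal transport \cite{Wang} represents each sample by its logarithm, which is a tangent vector at a reference measure. For the Wasserstein-2 distance $\W_2$ on a convex domain these vectors form a convex set. An average of embedded samples is therefore the embedding of a new sample, which can be used to generate data \cite{ParkThorpe}.

Cai, Cheng, Schmitzer and Thorpe \cite{CCST} extended the linearization to the Hellinger--Kantorovich distance $\HK$. They left open what the range of their logarithmic map is, under which operations it is closed, and how its discontinuities behave. We show that these questions lead to a rigidity phenomenon. The distance $\HK$ never moves mass as far as $\pi/2$. Once a closed manifold is larger than this cut-off, convexity of the range determines the manifold up to isometry. So does the regularity of optimal transport on it.

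\subsection{Convexity and regularity in optimal transport}
For balanced transport both properties are governed by the Ma--Trudinger--Wang (MTW) tensor \cite{MTW}. Loeper \cite{Loeper} showed that the weak MTW condition is necessary for the continuity of optimal maps, and expressed it as a maximum principle. Figalli, Rifford and Villani \cite{FRV11} showed that on manifolds the injectivity domains must also be convex. Figalli, Kim and McCann \cite{FKM} related convexity of the set of potentials to the stronger condition of non-negative cross-curvature.

For $\W_2$ these conditions allow many geometries. Products of round spheres of arbitrary radii have non-negative cross-curvature \cite{KM}, and optimal maps remain continuous on all small perturbations of a round sphere \cite{FR,FRV12}.

\subsection{Hellinger--Kantorovich distance}
The distance $\HK$ was introduced in \cite{CPSV,KMV,LMS}. Sarrazin and Schmitzer \cite{SS} defined its logarithmic map on manifolds and expressed it through a dual potential. In their Section~3.5 they proposed that convexity of the range should be a cross-curvature condition.

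Gallou\"et, Ghezzi and Vialard \cite{GGV} proved that the weak MTW condition for the $\HK$ cost fails on Euclidean space, on hyperbolic space and on spheres of radius $r>1$. They verified it, and obtained regularity, for $r=1$ and $r=1/2$. Computations reported in a preprint version of their work suggested that it holds for all $r<1$. L\'eger, Todeschi and Vialard \cite{LTV} gave a synthetic definition of non-negative cross-curvature, showed that $\HK^2$ over the sphere satisfies it, and asked for further examples. To our knowledge no classification of the possible base manifolds was available for any of these properties.

\subsection{Contribution and outline}
The main result is a sphere theorem (Theorem \ref{thm:main}). On a closed manifold of dimension at least two and diameter greater than $\pi/2$, each of the following holds if and only if the manifold is the unit sphere:
\begin{itemize}
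\item the range of the logarithmic map is convex;
\item the range is closed under some monotone homogeneous mean other than a weighted maximum;
\item all logarithms between smooth positive densities are continuous;
\item $\HK^2$ has non-negative cross-curvature.
\end{itemize}
Nothing is assumed about curvature, topology or the cut locus. The new step is a blow-up at the cut-off. It shows that the MTW condition forces the Hessian of the distance function to vanish at distance $\pi/2$.

Section \ref{sec:range} identifies the range with an explicit class of potentials. Section \ref{sec:sphere} states the sphere theorem and proves its rigidity part.

Section \ref{sec:examples} proves the converse and shows that the threshold $\pi/2$ is sharp (Theorem \ref{thm:sharp}). A round sphere has the four properties, and satisfies the weak MTW condition, exactly when $r\le 1/2$ or $r=1$. The suggestion in \cite{GGV} is thus true for $r<1/2$ and false for $1/2<r<1$. For $r<1/2$, convexity and continuity persist under all $C^4$-small perturbations of the metric. At diameter exactly $\pi/2$ we classify the manifolds with convex range, except for those homeomorphic to a sphere.

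Section \ref{sec:euclid} returns to the convex domains of \cite{CCST}, in dimension at least two. If the domain contains a ball of radius $\pi/2$, the continuous pointwise operations that preserve the range are exactly those generated by rescaling a potential, adding a non-negative constant to it, and taking suprema (Theorem \ref{thm:euclid}).

\subsection{Preliminaries and notation}
\begin{itemize}
\item $M$ is a smooth closed connected Riemannian manifold, and $\Omega\subset\R^n$ is a compact convex set with non-empty interior. The letter $X$ stands for either of them. The dimension is always $n\ge2$, and $d$ is the distance. Every point of $M$ counts as an interior point.
\item $\Mp(X)$ is the set of finite non-negative Borel measures, and $\|\mu\|=\mu(X)$. The reference measure $\mu_0\in\Mp(X)$ has an almost everywhere positive density with respect to $\vol$.
\item We set $k(x,y):=\cos\min\{d(x,y),\pi/2\}$. The length scale of $\HK$ is thus $\kappa=1$. For general $\kappa$ one replaces $d$ by $d/\kappa$.
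\item For a semiconvex function $h$, the subdifferential $\partial h(x)$ is the convex hull of the limits of gradients at points tending to $x$.
\item We use the index lemma and the Hessian and Toponogov comparison theorems \cite{CE}. We also use Berger's lemma: if $d(p,q)=\diam M$, then for every $\xi\in T_pM$ some minimizing geodesic from $p$ to $q$ has an initial direction $\omega$ with $\la\xi,\omega\ra\ge0$.
\end{itemize}

\section{The range of the logarithmic map}\label{sec:range}
The material in this section is a form of the duality theory in \cite{LMS,GGV,SS}. We give the proofs because we need Lipschitz potentials for all targets, together with their stability.

\subsection{Kantorovich-type formulation}
By \cite{LMS}, $\HK(\mu_0,\mu_1)^2$ is the minimum over $\Pi\in\Mp(X^2)$, with marginals $\Pi_0,\Pi_1$, of
\[
J(\Pi):=-\int\log k^2\dd\Pi+\KL(\Pi_0|\mu_0)+\KL(\Pi_1|\mu_1).
\]
Here $\KL(s\mu|\mu)=\int(s\log s-s+1)\dd\mu$, and $\KL=+\infty$ without absolute continuity.

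\begin{definition}[Logarithmic map \cite{CCST,SS}]\label{def:log}
Let $\Pi=(\mathrm{id},T)_\sharp\Pi_0$ be the minimizer and let $\mu_i=u_i\Pi_i+\mu_i^\perp$ be the Lebesgue decompositions. Write $\ell(x)$ and $\omega(x)$ for the length and initial direction of the minimizing geodesic from $x$ to $T(x)$. Then
\[
\Log(\mu_0;\mu_1):=\Big(\sqrt{\tfrac{u_1\circ T}{u_0}}\,\sin(\ell)\,\omega,\ 2\sqrt{\tfrac{u_1\circ T}{u_0}}\,\cos(\ell)-2\Big)\qquad\Pi_0\text{-a.e.},
\]
and $\Log(\mu_0;\mu_1):=(0,-2)$ $\mu_0^\perp$-almost everywhere.
\end{definition}
The two components are the velocity and the growth field. The third component in \cite{CCST} records $\mu_1^\perp$, which vanishes for our reference measures.

\subsection{Potentials}
\begin{definition}[Potentials]
Let $\Pot=\Pot(X)$ be the set of functions $h=\sup_{y\in X}w(y)k(\cdot,y)$ with $w\ge0$ bounded. For $h\in\Pot$ set $h^\circ(y):=\max\{w\ge0: wk(\cdot,y)\le h\}$. We say that $x$ is \emph{in contact} with $y$ if $h(x)=h^\circ(y)k(x,y)>0$.
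\end{definition}

The functions $k(\cdot,y)$ are $1$-Lipschitz and uniformly semiconvex. Indeed, $d(\cdot,y)^2$ is uniformly semiconcave, and $s\mapsto\cos\min\{\sqrt s,\pi/2\}$ is convex, non-increasing and Lipschitz. Since $w\le h$, every $h\in\Pot$ is Lipschitz and semiconvex with constants proportional to $\max h$.

By compactness, a bounded function lies in $\Pot$ if and only if at every point it is touched from below by some $wk(\cdot,y)$ with $w\geq 0$. In particular, $\Pot$ is closed under uniform limits.

It is convenient to parametrize geodesics by the tangent of their length. For an interior point $x$ and $v\in T_xX$ set
\[
E_x(v):=\exp_x\Big(\arctan|v|\,\frac{v}{|v|}\Big),\qquad K_x(z,v):=\sqrt{1+|v|^2}\;k(z,E_x(v)).
\]
The map $E_x$ is smooth, with $E_x(0)=x$. Let $I(x)$ be the set of $v$ for which the geodesic $s\mapsto E_x(sv)$, $s\in[0,1]$, lies in $X$ and is minimizing. This set is closed, and $sv\in\inte I(x)$ for $v\in I(x)$ and $0\le s<1$.

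For $v\in I(x)$ we have $K_x(x,v)=1$, and $v$ is a subgradient of $K_x(\cdot,v)$ at $x$ by the first variation formula. For $v\in\inte I(x)$ this function is smooth near $x$. On $M$ we have
\begin{equation}\label{eq:Kxx}
K_x(x,v)\ge1\quad\text{for all }v,\qquad\text{with equality if and only if }v\in I(x).
\end{equation}

\begin{lemma}\label{lem:support}
Let $h\in\Pot$ and let $x$ be an interior point with $h(x)>0$. Then $h\ge h(x)K_x(\cdot,v)$ for some $v\in I(x)$. If $h$ is differentiable at $x$, then $v=\nabla h(x)/h(x)$. In that case $T_h(x):=E_x(v)$ is the only point in contact with $x$, it is joined to $x$ by a unique minimizing geodesic, and $h^\circ(T_h(x))^2=h(x)^2+|\nabla h(x)|^2$.
\end{lemma}
\begin{proof}
Some $y$ is in contact with $x$. Any such $y$, with any minimizing geodesic to it, gives $v\in I(x)$ such that $h^\circ(y)k(\cdot,y)=h(x)K_x(\cdot,v)$. Hence $h(x)v\in\partial h(x)$, which determines $v$ at points of differentiability.
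\end{proof}

\subsection{Description of the range}
\begin{proposition}[Range of the logarithmic map]\label{prop:range}
The map
\[
h\mapsto\mu_h:=(T_h)_\sharp\big(h^2(h^2+|\nabla h|^2)\,\mu_0\big)
\]
is a homeomorphism from $\Pot$ with the uniform topology onto $\Mp(X)$ with the weak topology. Moreover,
\begin{equation}\label{eq:logh}
\Log(\mu_0;\mu_h)=\big(\tfrac12\nabla(h^2),\,2h^2-2\big).
\end{equation}
\end{proposition}
We call $h$ the potential of $\mu_h$. By \eqref{eq:logh} the range does not depend on $\mu_0$, and it is convex if and only if $\{h^2:h\in\Pot\}$ is convex.

\begin{proof}
Let $\mu_1=\mu_h$. By Lemma \ref{lem:support}, $\mu_1=(h^\circ)^2\,(T_h)_\sharp(h^2\mu_0)$. Put $a_0=h^2$ and $a_1=(h^\circ)^{-2}$. If $J(\Pi)<\infty$ and $\Pi_i=s_i\mu_i$, then $0<k^2\le a_0(x)a_1(y)<\infty$ holds $\Pi$-almost everywhere. The inequality $\log t\ge1-1/t$ gives
\begin{align*}
J(\Pi)-\|\mu_0\|-\|\mu_1\|&=\int\Big[\log\frac{s_0(x)s_1(y)}{k(x,y)^2}-2\Big]\dd\Pi\\
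&\ge-\int\Big[\frac{a_0}{s_0}(x)+\frac{a_1}{s_1}(y)\Big]\dd\Pi\ge-\int a_0\dd\mu_0-\int a_1\dd\mu_1.
\end{align*}
Equality holds exactly when $s_i=a_i$ $\mu_i$-a.e.\ and $\Pi$ is concentrated on contact pairs. So the unique minimizer is $(\mathrm{id},T_h)_\sharp(h^2\mu_0)$. Inserting $u_0=h^{-2}$ and $u_1=(h^\circ)^2$ into Definition \ref{def:log} gives \eqref{eq:logh}. In particular, $h\mapsto\mu_h$ is injective.

If $h_j\to h$ uniformly, then by semiconvexity $\nabla h_j\to\nabla h$ boundedly almost everywhere. Hence $\mu_{h_j}\to\mu_h$. Next, touching $h$ at a maximum point gives $h\ge(\max h)k(\cdot,y)$ for some $y$, and so
\[
\|\mu_h\|\ge(\max h)^4\min_{y}\int k(\cdot,y)^4\dd\mu_0 .
\]
The minimum is positive. By the Arzel\`a--Ascoli theorem, our map is a homeomorphism onto a closed set.

It remains to reach every finite sum $\sum_j m_j\delta_{y_j}$ with $m_j>0$ and distinct $y_j$. The function
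\[
(w_j)_j\mapsto\int\max_j w_j^2k(\cdot,y_j)^2\dd\mu_0+\sum_j m_jw_j^{-2}
\]
has a minimizer in the open positive orthant. Let $h=\max_jw_jk(\cdot,y_j)$ for this minimizer. By Lemma \ref{lem:support}, the maximizing index is unique almost everywhere on $\{h>0\}$. The first-order conditions therefore read $m_j=w_j^2\int_{\{T_h=y_j\}}h^2\dd\mu_0=\mu_h(\{y_j\})$.
\end{proof}

\section{A sphere theorem}\label{sec:sphere}
\subsection{Statement}
By \eqref{eq:logh} the growth field determines the velocity. A pointwise operation on embedded samples can thus be described by its action on potentials.

\begin{definition}[Operations and means]
A continuous function $F:[0,\infty)^m\to[0,\infty)$ \emph{preserves the range} if $F(h_1,\dots,h_m)\in\Pot$ for all $h_1,\dots,h_m\in\Pot$. We call $F$ a \emph{mean} if it is non-decreasing in each variable and positively $1$-homogeneous. The \emph{weighted maxima} are the means $F(a)=\max_ic_ia_i$ with $c_i\ge0$.
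\end{definition}

Weighted maxima always preserve the range. Homogeneity says that the operation commutes with a common rescaling of the masses. We consider four properties of $M$.
\begin{itemize}
\item[(C)] The range of $\Log(\mu_0;\cdot)$ is convex.
\item[(M)] The range is preserved by some mean that is not a weighted maximum.
\item[(R)] For all $\mu_0,\mu_1$ with smooth positive densities, $\Log(\mu_0;\mu_1)$ has a continuous representative on $M$.
\item[(N)] The space $(\Mp(M),\HK^2)$ has non-negative cross-curvature in the sense of \cite{LTV}. That is, for all $\bar\mu,\nu_0,\nu_1$ and $t\in(0,1)$ there is $\nu_t$ such that, for every $\mu$, the function $D:=\HK(\cdot,\bar\mu)^2-\HK(\cdot,\mu)^2$ satisfies $D(\nu_t)\le(1-t)D(\nu_0)+tD(\nu_1)$.
\end{itemize}

\begin{theorem}[Sphere theorem]\label{thm:main}
Let $M$ be a closed connected Riemannian manifold of dimension $n\ge2$ with $\diam M>\pi/2$. Then each of \textup{(C)}, \textup{(M)}, \textup{(R)} and \textup{(N)} holds if and only if $M$ is isometric to the unit sphere.
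\end{theorem}

This section proves the `only if' part. The unit sphere is treated in Section \ref{sec:symmetric}.

\subsection{Reduction to a maximum principle}
In our variables Loeper's maximum principle takes the following form.
\begin{itemize}
\item[(L)] For each interior point $x$, the set $I(x)$ is convex. For $v_0,v_1\in I(x)$ and $v_t=(1-t)v_0+tv_1$ with $t\in[0,1]$,
\begin{equation}\label{eq:L}
K_x(\cdot,v_t)\le\max\{K_x(\cdot,v_0),K_x(\cdot,v_1)\}.
\end{equation}
\end{itemize}

\begin{proposition}\label{prop:reduction}
On $M$, each of \textup{(C)}, \textup{(M)}, \textup{(R)} and \textup{(N)} implies \textup{(L)}. The implications from \textup{(C)} and \textup{(M)} also hold on $\Omega$.
\end{proposition}
\begin{proof}
Property (C) implies (M), with $F(a)=\sqrt{(a_1^2+a_2^2)/2}$.

\emph{(M) implies (L).} The mean $F$ is non-zero, hence positive on $(0,\infty)^m$. The function $f(u):=\log F(e^{u_1},\dots,e^{u_m})$ is monotone and satisfies $f(u+s\mathbf 1)=f(u)+s$. It is therefore Lipschitz, and at each point $u$ of differentiability $\lambda:=\nabla f(u)$ is a probability vector. Write $a_j=e^{u_j}$. For $v_j\in\inte I(x)$, Lemma \ref{lem:support} and the chain rule give $\sum_j\lambda_jv_j\in I(x)$ and
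\begin{equation}\label{eq:mean}
F\big(a_1K_x(\cdot,v_1),\dots,a_mK_x(\cdot,v_m)\big)\ge F(a)\,K_x\Big(\cdot,\sum\nolimits_j\lambda_jv_j\Big).
\end{equation}
By continuity, both conclusions extend to $v_j\in I(x)$.

Suppose first that $\lambda$ is always a coordinate vector. Fix $z\ne x$ close to $x$. As $v$ varies near $0$, the values $\log K_x(z,v)$ cover an interval of some length $2\delta>0$. Evaluating \eqref{eq:mean} at $z$ gives
\[
f(u')\ge f(u)+u_i'-u_i\qquad\text{if }\nabla f(u)=e_i\text{ and }|u'-u|_\infty<\delta.
\]
Points of differentiability are dense, so $f$ is locally convex and hence convex. It is then a supremum of functions of the form $u_i+\mathrm{const}$. Thus $F$ is a weighted maximum, contrary to assumption.

Hence $0<\lambda_i<1$ for some $u$ and $i$. In \eqref{eq:mean}, use one vector in position $i$ and a second vector in all other positions. By monotonicity and homogeneity of $F$, we obtain $v_t\in I(x)$ and \eqref{eq:L} for $t=\lambda_i$ and every pair $v_0,v_1\in I(x)$. For a fixed pair, the set of $t$ with these two properties is closed and contains $0$ and $1$. It also contains a point strictly between any two of its points, so it equals $[0,1]$.

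\emph{(R) implies (L).} We argue by approximation, as in \cite{Loeper,FRV11}. Let $h\in\Pot$ be the right side of \eqref{eq:L}. Then $h(x)=1$ and $v_t\in\partial h(x)$. Approximate $\mu_h$ by measures with smooth positive densities. Their potentials $h_j$ converge uniformly to $h$ by Proposition \ref{prop:range}. By (R) and \eqref{eq:logh}, they are $C^1$ near $x$.

In normal coordinates at $x$, the function $h(z)-\la v_t,z\ra+C|z|^2$ has a strict local minimum at $0$ if $C$ is large. Minimizing the same expression with $h_j$ yields points $x_j\to x$ with $\nabla h_j(x_j)\to v_t$. We apply Lemma \ref{lem:support} at $x_j$ and pass to the limit. This gives $h\ge K_x(\cdot,v_t)$, and then $v_t\in I(x)$ by \eqref{eq:Kxx}.

\emph{(N) implies (L).} Put $G(\mu,\nu):=\frac12(\|\mu\|+\|\nu\|-\HK(\mu,\nu)^2)\ge0$. We use two standard consequences of duality \cite{LMS}. The function $G$ is jointly superadditive, also under integrals, and
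\[
G(\mu,m\delta_y)=\Big(m\int k(\cdot,y)^2\dd\mu\Big)^{1/2}.
\]
By continuity we may assume $v_0,v_1\in\inte I(x)$. Apply (N) to $\bar\mu=\delta_x$ and $\nu_i=(1+|v_i|^2)\delta_{E_x(v_i)}$. Testing with $\mu=0$ and $\mu=4\delta_x$ shows that $G(\delta_x,\nu_t)=1$. Consequently
\begin{equation}\label{eq:G}
G(\mu,\nu_t)\le(1-t)G(\mu,\nu_0)+tG(\mu,\nu_1)\qquad\text{for all }\mu,
\end{equation}
and $P:=k(x,\cdot)^2\nu_t$ is a probability measure. Choose measurably $v(y)\in I(x)$ with $E_x(v(y))=y$ for $P$-almost every $y$. For a measurable map $z:M\to M$, superadditivity and \eqref{eq:G} with $\mu=z_\sharp P$ give
\begin{equation}\label{eq:G2}
\int K_x(z(y),v(y))\dd P(y)\le(1-t)\|K_x(z(\cdot),v_0)\|_{L^2(P)}+t\|K_x(z(\cdot),v_1)\|_{L^2(P)}.
\end{equation}
Take $z=\exp_x(\varepsilon\xi)$ with $\xi=(v-v_t)/(1+|v|^2)$. Both sides equal $1$ at $\varepsilon=0$, and the difference quotients of the integrands are bounded. Letting $\varepsilon\searrow0$ gives $\int\la v-v_t,\xi\ra\dd P\le0$ by Fatou's lemma. Thus $v=v_t$ $P$-almost everywhere, and in particular $v_t\in I(x)$. Constant maps $z$ in \eqref{eq:G2} now give \eqref{eq:L}.
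\end{proof}

\subsection{The MTW condition}
For $v\in\inte I(x)$ define the quadratic form $B_x(v):=\Id+\Hess_xK_x(\cdot,v)$. Then $B_x(0)=0$. For $v\neq0$, writing $\xi^\perp$ for the component of $\xi$ orthogonal to $v$,
\begin{equation}\label{eq:B}
B_x(v)(\xi,\xi)=|\xi^\perp|^2-|v|\,\Hess_xd(\cdot,E_x(v))(\xi^\perp,\xi^\perp).
\end{equation}
At $y=E_x(v)$, the cost $c=-\log k^2$ satisfies $-\nabla_xc=2v$ and $-\Hess_xc=2(B_x(v)-\Id-v\otimes v)$. The weak MTW condition for $c$ is therefore the following.
\begin{itemize}
\item[(MTW)] For all $x$ and $\xi$, the function $v\mapsto B_x(v)(\xi,\xi)$ is convex along every segment in $\inte I(x)$ whose direction is orthogonal to $\xi$.
\end{itemize}
The next lemma follows Loeper's argument \cite{Loeper}.

\begin{lemma}\label{lem:mtw}
On $X$, \textup{(L)} implies \textup{(MTW)}, and \textup{(MTW)} implies that all sectional curvatures are at least $1$.
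\end{lemma}
\begin{proof}
Let $\eta=v_1-v_0\ne0$ be orthogonal to $\xi$. At $z=\exp_x(\varepsilon\xi+\frac12\varepsilon^2b\,\eta)$ we have
\[
K_x(z,v_t)=1+\varepsilon\la v_0,\xi\ra+\tfrac12\varepsilon^2\big[B_x(v_t)(\xi,\xi)-|\xi|^2+b\la v_t,\eta\ra\big]+o(\varepsilon^2).
\]
Choose $b$ so that the bracket takes the same value at $t=0$ and $t=1$. Then \eqref{eq:L} gives the required convexity.

Now let $\xi,\eta$ be orthonormal. At distance $\ell$ in direction $\pm\eta$ one has $\Hess d(\xi,\xi)=\ell^{-1}-\frac13\sec(\xi,\eta)\ell+o(\ell)$. By \eqref{eq:B},
\[
B_x(s\eta)(\xi,\xi)=\tfrac13(\sec(\xi,\eta)-1)s^2+o(s^2).
\]
Convexity in $s$ forces $\sec(\xi,\eta)\ge1$.
\end{proof}

\subsection{Rigidity}
If $\sec\ge1$ and $\diam M>\pi/2$, then $M$ is homeomorphic to a sphere by the theorem of Grove and Shiohama \cite{GS}. Many metrics satisfy these two inequalities. The behaviour of $B_x(v)$ as $|v|\to\infty$ excludes all but one.

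\begin{proposition}[Rigidity]\label{prop:rigid}
Suppose that $\diam M>\pi/2$, that every $I(x)$ is convex, and that \textup{(MTW)} holds. Then $M$ is isometric to the unit sphere.
\end{proposition}
\begin{proof}
By Lemma \ref{lem:mtw}, $\sec\ge1$. Choose $p,q$ with $d(p,q)=\diam M$. Let $\Theta$ be the set of initial unit directions of the minimizing geodesics from $p$ to $q$. The cut time is continuous, so it exceeds $\pi/2$ on a neighbourhood $U$ of $\Theta$ in the unit sphere of $T_pM$.

\emph{Step 1: a convex set that contains all rays with direction in $U$ equals $T_pM$.} Otherwise it lies in a half-space $\{\la\xi,\cdot\ra\le c\}$ with $\xi\ne0$. Then $\la\xi,\cdot\ra\le0$ on $U$, and hence $\la\xi,\cdot\ra<0$ on $\Theta$. This contradicts Berger's lemma.

In particular $I(p)=T_pM$. Thus $B_p$ is defined on the whole tangent space, and $B_p\ge0$ by \eqref{eq:B} and Hessian comparison.

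\emph{Step 2: blow-up at the cut-off.} For a unit vector $\omega$ and $0<t<\pi/2$, let
\[
S_t(\omega):=-\Hess_pd(\cdot,\exp_p(t\omega)).
\]
By the triangle inequality this form is non-decreasing in $t$. So for $v\ne0$ the limit
\[
\Phi(v,\xi):=\lim_{s\to\infty}\frac{B_p(sv)(\xi,\xi)}{s}=|v|\lim_{t\nearrow\pi/2}S_t(v/|v|)(\xi,\xi)\in[0,\infty]
\]
exists. It is positively $1$-homogeneous in $v$. The function $\Phi(v,\cdot)^{1/2}$ is a seminorm, possibly with infinite values, that vanishes on $v$. By (MTW), $\Phi(\cdot,\xi)$ is convex on the hyperplane $\{\la\xi,\cdot\ra=1\}$. By homogeneity,
\begin{equation}\label{eq:subadd}
\Phi(v+v',\xi)\le\Phi(v,\xi)+\Phi(v',\xi)\qquad\text{whenever }\la\xi,v\ra>0\text{ and }\la\xi,v'\ra>0.
\end{equation}

Let $\mathcal C$ consist of $0$ and all $v$ for which $\Phi(v,\cdot)$ is finite. If $v,v'\in\mathcal C$ are linearly independent, \eqref{eq:subadd} shows that $\Phi(v+v',\cdot)$ is finite on a non-empty open set, and hence everywhere. If they are dependent, $v+v'\in\mathcal C$ by homogeneity. So $\mathcal C$ is a convex cone. It contains $U$, since these geodesics minimize beyond $\pi/2$. By Step 1, $\mathcal C=T_pM$.

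Each $\Phi(\cdot,\xi)$ is now finite and convex on $\{\la\xi,\cdot\ra>0\}$, and therefore locally bounded there. Near a given $v$, we apply this to a basis of vectors $\xi$ with $\la\xi,v\ra>0$. Compactness gives
\[
\Lambda:=\sup\{\Phi(\omega,\zeta):\omega,\zeta\text{ orthonormal}\}<\infty .
\]

\emph{Step 3: $\Lambda=0$.} For orthonormal $\omega,\zeta$ set
\[
v_\pm=\tfrac{\sqrt3}{2}\,\omega\pm\tfrac12\,\zeta,\qquad\xi=\tfrac12\,\omega+\tfrac{\sqrt3}{2}\,\zeta.
\]
The angles from $\xi$ to $v_+$, $\omega$ and $v_-$ are $\pi/6$, $\pi/3$ and $\pi/2$. Apply \eqref{eq:subadd} to $v_+$, $v_-$ and $\xi+\varepsilon\omega$, and let $\varepsilon\searrow0$. Since $v_++v_-=\sqrt3\,\omega$, we find
\[
\tfrac{3\sqrt3}{4}\,\Phi(\omega,\zeta)=\Phi(\sqrt3\,\omega,\xi)\le\Phi(v_+,\xi)+\Phi(v_-,\xi)\le\big(\tfrac14+1\big)\Lambda .
\]
Hence $3\sqrt3\,\Lambda\le5\Lambda$. As $3\sqrt3>5$, we conclude that $\Lambda=0$.

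\emph{Step 4: the ball of radius $\pi/2$ about $p$ has constant curvature $1$.} Let $\omega,\zeta$ be orthonormal and extend them in parallel along $s\mapsto\exp_p(s\omega)$. Let $\sigma(s)\ge1$ be the sectional curvature of the plane they span. The index lemma, applied to the field $\frac{\sin(t-s)}{\sin t}\zeta$, gives
\[
-S_t(\omega)(\zeta,\zeta)\le\frac1{\sin^2t}\int_0^t\big[\cos^2(t-s)-\sigma(s)\sin^2(t-s)\big]\dd s .
\]
Letting $t\nearrow\pi/2$ and using Step 3, we obtain $0\le\int_0^{\pi/2}(1-\sigma(s))\cos^2s\dd s$. Thus $\sigma\equiv1$ on $[0,\pi/2]$, for all $\omega$ and $\zeta$. The Jacobi equation along radial geodesics is therefore that of the unit sphere. In polar coordinates the metric on the ball is $\mathrm ds^2+\sin^2(s)\,g_{S^{n-1}}$. The same argument applies at $q$.

\emph{Step 5: conclusion.} Let $d(p,z)>\pi/2$. By Berger's lemma there are minimizing geodesics from $p$ to $z$ and from $p$ to $q$ that form an angle of at most $\pi/2$. Toponogov's theorem gives
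\[
\cos d(z,q)\ge\cos d(p,z)\cos d(p,q)>0.
\]
So the closed balls of radius $\pi/2$ about $p$ and $q$ cover $M$. Hence $M$ has constant curvature $1$, and it is the quotient of the unit sphere by a finite group of isometries acting freely.

Suppose this group is non-trivial. Then it fixes no non-zero vector of $\R^{n+1}$, so every orbit sums to zero. Every orbit therefore meets every closed hemisphere. This gives $\diam M\le\pi/2$, a contradiction.
\end{proof}

Proposition \ref{prop:reduction}, Lemma \ref{lem:mtw} and Proposition \ref{prop:rigid} prove the `only if' part of Theorem \ref{thm:main}.

\section{Manifolds with convex range}\label{sec:examples}
The next theorem completes the proof of Theorem \ref{thm:main} and describes what changes at and below the threshold.

\begin{theorem}[Sharpness]\label{thm:sharp}
Let $n\ge2$.
\begin{itemize}
\item[(i)] On the round $n$-sphere of radius $r$, each of \textup{(C)}, \textup{(M)}, \textup{(R)}, \textup{(N)} and \textup{(MTW)} holds if and only if $r\le1/2$ or $r=1$.
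\item[(ii)] For each $r<1/2$, properties \textup{(C)} and \textup{(R)} hold for all smooth metrics in a $C^4$-neighbourhood of the round metric of radius $r$.
\item[(iii)] Suppose that $\diam M=\pi/2$ and that $M$ is not homeomorphic to a sphere. Then each of \textup{(C)}, \textup{(M)} and \textup{(N)} holds if and only if the universal cover of $M$ is the unit sphere, or a complex or quaternionic projective space or the Cayley plane with its symmetric metric of curvature range $[1,4]$.
\end{itemize}
\end{theorem}

We first prove criteria for convexity and continuity. They adapt the use of non-focal domains in \cite{FR,FRV12}, the local-to-global argument of \cite{KM,FKM}, and the volume argument of \cite{Loeper}.

\subsection{A criterion for convexity}
Let $\NF(x)$ be the open set of $v\in T_xM$ for which the geodesic $s\mapsto E_x(sv)$, $s\in[0,1]$, has no point conjugate to $x$. This property is invariant under reversing the geodesic, and $I(x)\subset\overline{\NF(x)}$.

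For $v\in\NF(x)$ and $z$ near $x$, there is a unique nearby geodesic from $z$ to $E_x(v)$. Let $\tilde K_x(z,v)$ be $\sqrt{1+|v|^2}$ times the cosine of its length. This function is smooth, and $\tilde K_x\le K_x$, with equality near $x$ if $v\in\inte I(x)$. At $z=x$ it has value $1$ and gradient $v$. We extend $B_x$ to $\NF(x)$ by $B_x(v):=\Id+\Hess_x\tilde K_x(\cdot,v)$. For $\theta\in\{1,2\}$ set
\[
Q^\theta_{x,\xi}(v):=B_x(v)(\xi,\xi)+(\theta-1)\la\xi,v\ra^2 .
\]

\begin{proposition}\label{prop:convex}
Let $\theta\in\{1,2\}$. Suppose that every $\NF(x)$ is convex and that every $Q^\theta_{x,\xi}$ is convex on it. Then $K_x(z,\cdot)^\theta$ is convex on $\overline{\NF(x)}$ for all $x,z$, and \textup{(C)} holds. If $\theta=1$, then \textup{(N)} holds as well.
\end{proposition}
\begin{proof}
The function $K_x(z,\cdot)^\theta$ is locally semiconvex, so it suffices to show that its Hessian is non-negative almost everywhere. The map $E_x$ is a local diffeomorphism on $\NF(x)$. The cut locus of $z$ and the set $\{d(z,\cdot)=\pi/2\}$ are null, and $k(z,\cdot)$ vanishes beyond distance $\pi/2$. We may therefore fix $v\in\NF(x)$ such that $y=E_x(v)$ is not a cut point of $z$ and $d(y,z)<\pi/2$.

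For $\eta\in T_xM$ let $y_t=E_x(v+t\eta)$ and $w_t=(1+|v+t\eta|^2)^{\theta/2}$. For $u\in\NF(y)$ define
\[
\psi(u):=\partial_t^2\big|_{t=0}\big[w_t\,\tilde K_y(y_t,u)^\theta\big].
\]
By the chain rule, $\psi$ is the sum of $\theta w_0Q^\theta_{y,\dot y_0}$ and an affine function. So $\psi$ is convex.

Let $u_0\in\NF(y)$ describe the reverse of the geodesic given by $v$. For $u$ near $u_0$,
\[
w_t\,\tilde K_y(y_t,u)^\theta=(1+|u|^2)^{\theta/2}\,\tilde K_x(E_y(u),v+t\eta)^\theta .
\]
The value and the gradient of $\tilde K_x(\cdot,v+t\eta)^\theta$ at $x=E_y(u_0)$ are affine in $t$. Hence $\psi(u_0)=0$ and $\nabla\psi(u_0)=0$. By convexity, $\psi\ge0$ on $\NF(y)$. Now let $u$ describe the minimizing geodesic from $y$ to $z$. Then
\[
0\le\psi(u)=(1+|u|^2)^{\theta/2}\,\partial_t^2\big|_{t=0}K_x(z,v+t\eta)^\theta,
\]
which proves the first claim.

Next let $h_0,h_1\in\Pot$ and $h=(h_0^\theta+h_1^\theta)^{1/\theta}$. Suppose that $h_0(x),h_1(x)>0$, and take $v_0,v_1$ from Lemma \ref{lem:support}. With $t=h_1(x)^\theta/h(x)^\theta$, convexity gives $h\ge h(x)K_x(\cdot,v_t)$. Equality holds at $x$ by \eqref{eq:Kxx}. If one of the $h_i$ vanishes at $x$, a function touching the other at $x$ also touches $h$. Thus $h\in\Pot$. For $\theta=2$ this is (C), and the hypothesis for $\theta=1$ implies the one for $\theta=2$.

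For $\theta=1$ we have shown that every function $(1-t)r_0k(\cdot,y_0)+tr_1k(\cdot,y_1)$ is touched from below, at any prescribed point, by some $r_tk(\cdot,y_t)$. This is the defining inequality in (N) for the cone over $M$, with the cost $r^2+s^2-2rs\,k(y,z)$ between $(y,r)$ and $(z,s)$. By \cite[Section 4.5]{LTV}, non-negative cross-curvature of this cone implies that of $(\Mp(M),\HK^2)$.
\end{proof}

\subsection{A criterion for continuity}
\begin{proposition}\label{prop:regular}
Suppose that every $\NF(x)$ is convex and has no segment in its boundary. Suppose also that $Q^2_{x,\xi}$ has positive definite Hessian on $\NF(x)$ for all $\xi\ne0$. Then \textup{(R)} holds.
\end{proposition}

The proof uses the following volume estimates, which hold on every $M$.

\begin{lemma}\label{lem:volume}
Let $\mu_0$ and $\mu_1=\mu_h$ have smooth positive densities. Then $h>0$, and there is a constant $C$ such that for all compact $U,V\subset M$,
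\begin{align}
\vol\{y:\text{some }x\in U\text{ is in contact with }y\}&\le C\vol U,\label{eq:vol1}\\
C^{-1}\vol V\le\vol\{x:x\text{ is in contact with some }y\in V\}&\le C\vol V.\label{eq:vol2}
\end{align}
\end{lemma}
\begin{proof}
The measure $\mu_h$ is concentrated on $\{h^\circ>0\}$. This set is therefore dense, and $h>0$. Hence $\mu_1$ is the push-forward under $T_h$ of a density that lies between two positive constants. The set in \eqref{eq:vol2} equals $T_h^{-1}(V)$ up to a null set, which proves \eqref{eq:vol2}.

The function $1/h^\circ=\max_xk(x,\cdot)/h(x)$ belongs to $\Pot$. By Lemma \ref{lem:support} applied to it, almost every $y$ is in contact with only one $x$. After removing a null set from the set in \eqref{eq:vol1}, its preimage under $T_h$ therefore lies in $U$. This proves \eqref{eq:vol1}.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:regular}]
Let $h$ be as in Lemma \ref{lem:volume}. We first claim that, at every $x$,
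\begin{equation}\label{eq:global}
h(x)v\in\partial h(x)\quad\Longrightarrow\quad h\ge h(x)K_x(\cdot,v).
\end{equation}
For limits of gradients this follows from Lemma \ref{lem:support}, and these $v$ lie in $I(x)$ by \eqref{eq:Kxx}. It extends to their convex hull by Proposition \ref{prop:convex}. Again by \eqref{eq:Kxx}, every $v$ in \eqref{eq:global} lies in $I(x)$, and $x$ is in contact with $E_x(v)$.

Suppose that $h$ is not differentiable at $x$. Then $\partial h(x)/h(x)\subset\overline{\NF(x)}$ contains a non-trivial segment $[v_0,v_1]$. After shortening it, we may assume that it lies in $\NF(x)$. The function
\[
(1-t)\tilde K_x(\cdot,v_0)^2+t\tilde K_x(\cdot,v_1)^2-\tilde K_x(\cdot,v_t)^2
\]
vanishes at $x$ together with its gradient. Its Hessian at $x$ in direction $\xi$ is twice the corresponding combination of the values of $Q^2_{x,\xi}$. This is positive definite, uniformly for $t\in[\frac14,\frac34]$. By \eqref{eq:global} there is $c>0$ such that
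\[
h(z)^2/h(x)^2\ge\tilde K_x(z,v_t)^2+c\,d(z,x)^2\qquad\text{for these }t\text{ and for }z\text{ near }x.
\]

Since $\tilde K_x(x,\cdot)\equiv1$, we also have $|\tilde K_x(z,v)^2-\tilde K_x(z,v_t)^2|\le C|v-v_t|\,d(z,x)$. Fix a small $c'>0$. Let $\varepsilon$ be small and let $v$ lie within distance $c'\varepsilon$ of $[v_{1/4},v_{3/4}]$. Then $h/\tilde K_x(\cdot,v)$ is larger on the sphere of radius $\varepsilon$ about $x$ than at $x$. It thus has a local minimum at some $z$ with $d(z,x)<\varepsilon$.

The vector $u=\nabla_z\log\tilde K_x(z,v)$ satisfies $h(z)u\in\partial h(z)$ and $E_z(u)=E_x(v)$. By \eqref{eq:global}, $z$ is in contact with $E_x(v)$. The map $E_x$ is a diffeomorphism near $v_{1/2}$, so these points $E_x(v)$ fill a volume of at least $c''\varepsilon^{n-1}$. This contradicts \eqref{eq:vol1} as $\varepsilon\to0$. So $h$ is differentiable everywhere and, being semiconvex, of class $C^1$.
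\end{proof}

\subsection{Symmetric spaces}\label{sec:symmetric}
Suppose that the universal cover of $M$ is the sphere of radius $1$ or $1/2$, or one of the projective spaces in Theorem \ref{thm:sharp}(iii). Along each geodesic the Jacobi operator is then parallel, with eigenvalues in $\{1,4\}$ on the normal space. Hence $\NF(x)=T_xM$.

At length $\ell=\arctan|v|$, the form $B_x(v)$ has eigenvalue $1-\tan\ell\cot\ell=0$ on the first eigenspace and $1-2\tan\ell\cot2\ell=|v|^2$ on the second. In terms of the curvature tensor,
\[
B_x(v)(\xi,\xi)=\tfrac13\big(\la R(\xi,v)v,\xi\ra-|\xi\wedge v|^2\big).
\]
This is a non-negative quadratic form in $v$, and so it is convex. Proposition \ref{prop:convex} gives (C), (M) and (N). On the sphere of radius $1/2$ we have $Q^2_{x,\xi}(v)=|\xi|^2|v|^2$, and Proposition \ref{prop:regular} gives (R).

Regularity on the unit sphere is known \cite{GGV}. We include a short argument based on the convex-geometric interpretation in \cite{Oliker}. Here $k(x,y)=\max\{\la x,y\ra,0\}$. A positive $h\in\Pot$ is thus the support function of a convex body with the origin in its interior, and $h^\circ$ is its radial function. Contact means that $x$ is an outer normal at the point $h^\circ(y)y$.

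By \eqref{eq:vol2}, the boundary of the body is locally the graph of a convex function whose Monge--Amp\`ere measure lies between two positive multiples of Lebesgue measure. Caffarelli \cite{Caffarelli} proved that the set where such a function meets a supporting affine function is a single point or has no interior extreme point. A face of the body is compact and so has an extreme point. Every face is therefore a point, and $h\in C^1$. This completes the proof of Theorem \ref{thm:main}.

\begin{proof}[Proof of Theorem \ref{thm:sharp}(iii)]
Sufficiency was shown above. Conversely, each of the three properties gives $\sec\ge1$, by Proposition \ref{prop:reduction} and Lemma \ref{lem:mtw}. We now use the diameter rigidity theorem of Gromoll--Grove and Wilking \cite{GG,Wilking}. It states that a closed manifold with $\sec\ge1$ and diameter $\pi/2$ is homeomorphic to a sphere or has one of the listed spaces as its Riemannian universal cover.
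\end{proof}

\subsection{Small spheres and their perturbations}
On the round sphere of radius $r=1/\rho\neq1$, formula \eqref{eq:B} reads
\begin{equation}\label{eq:gamma}
B_x(v)(\xi,\xi)=\frac{|\xi\wedge v|^2}{\gamma(|v|)},\qquad\gamma(s):=\frac{s^2}{1-\rho s\cot(\rho\arctan s)} .
\end{equation}
For $\rho>2$ we have $\NF(x)=\{|v|<s_*\}$, where $s_*:=\tan(\pi/\rho)$.

\begin{lemma}\label{lem:gamma}
Let $\rho>2$. Then $\gamma$ extends to a smooth even function near $[-s_*,s_*]$. It is positive on $[0,s_*)$, vanishes at $s_*$, and satisfies $\gamma''<0$ on $[0,s_*]$.
\end{lemma}
\begin{proof}
With $\ell=\arctan s$ we have $\gamma=s^2\sin(\rho\ell)/(\sin(\rho\ell)-\rho s\cos(\rho\ell))$. The denominator is positive on $(0,s_*]$, because $t\cot t$ decreases on $(0,\pi)$. It has a zero of order exactly three at $0$. This proves everything except concavity.

Put $\beta=\rho^2-1>3$ and $P=s(1+s^2)$. The function $u=\rho\cot(\rho\ell)=1/s-s/\gamma$ satisfies $(1+s^2)u'=-\rho^2-u^2$. In terms of $\gamma$, this equation and its derivative read
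\begin{align}
P\gamma'&=-\beta\gamma^2+(3+s^2)\gamma-s^2,\label{eq:ode1}\\
\tfrac12P\gamma''&=(1-s^2-\beta\gamma)\gamma'+s(\gamma-1).\label{eq:ode2}
\end{align}
Expanding \eqref{eq:ode1} at $0$ gives $\gamma(0)=3/\beta$ and $\gamma''(0)=\frac25(3/\beta-1)<0$.

Suppose that $\gamma''$ has a first zero $s\in(0,s_*]$. At this point $\gamma'''\ge0$. By concavity on $[0,s]$, also $\gamma'<0$ and $\gamma-s\gamma'\ge\gamma(0)=3/\beta$. Differentiating \eqref{eq:ode2} at $s$ gives
\[
\tfrac12P\gamma'''=-s\gamma'-\beta(\gamma')^2+\gamma-1 .
\]
We multiply by $s$ and eliminate $s(\gamma-1)$ using \eqref{eq:ode2}. The result is
\[
\tfrac12sP\gamma'''=\gamma'\,\big(\beta(\gamma-s\gamma')-1\big)\le2\gamma'<0,
\]
a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sharp}(i) and (ii)]
If $r>1/2$, then $I(x)=T_xM$ and $\diam M>\pi/2$. Unless $r=1$, Proposition \ref{prop:rigid} shows that (MTW) fails. The other four properties then fail as well, since each of them implies (MTW). The radii $1$ and $1/2$ were treated in Section \ref{sec:symmetric}. From now on let $r<1/2$.

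\emph{A convexity identity.} Let $\Gamma(v)$ be a smooth family of positive definite operators on $\bigwedge^2T_xM$. Put $Z=\xi\wedge v$ and $Y=\Gamma^{-1}Z$. Denoting derivatives in a direction $\eta$ by dots, we have
\begin{equation}\label{eq:identity}
\partial_\eta^2\la\Gamma^{-1}Z,Z\ra=2\big|\Gamma^{-1/2}(\xi\wedge\eta-\dot\Gamma Y)\big|^2-\la\ddot\Gamma Y,Y\ra .
\end{equation}
Suppose that $\ddot\Gamma$ is negative definite for all $\eta\ne0$. Then \eqref{eq:identity} is non-negative, and it vanishes only if $Y=0$ and $\xi\wedge\eta=0$. Thus, wherever $B_x(v)(\xi,\xi)=\la\Gamma^{-1}Z,Z\ra$, the Hessian of $Q^1_{x,\xi}$ is non-negative. That of $Q^2_{x,\xi}$ has the extra term $2\la\xi,\eta\ra^2$, and so it is positive definite for $\xi\ne0$.

\emph{The round metric.} By \eqref{eq:gamma} and Lemma \ref{lem:gamma}, this applies on all of $\NF(x)$ with $\Gamma=\gamma(|v|)\Id$. Propositions \ref{prop:convex} and \ref{prop:regular} now give (i).

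\emph{Perturbations.} We identify tangent spaces with $\R^n$ through orthonormal frames. Along the geodesic given by $v$, consider the matrix solutions of the normal Jacobi equation, in a parallel frame, with initial data $(\Id,0)$ and $(0,\Id)$. Let $J_0(v)$ and $J_1(v)$ be their values at length $\arctan|v|$, viewed as operators on $v^\perp$. For $0\neq v\in\NF(x)$,
\[
B_x(v)=\Id-|v|\,J_1^{-1}J_0\qquad\text{on }v^\perp .
\]
A $C^4$-small change of the metric changes the curvature and the geodesic flow by a $C^2$-small amount. It therefore changes $J_0$ and $J_1$ by a $C^2$-small amount on compact annuli, and likewise $B_x$ on compact subsets of $\{|v|<s_*\}$. These estimates are uniform in $x$.

For the round metric, $J_1-|v|J_0=s_*\Id$ at $|v|=s_*$. Fix $\delta>0$ so small that this operator is invertible on the annulus $s_*-2\delta\le|v|\le s_*+\delta$, and that $\gamma''<0$ on $[0,s_*+\delta]$. For nearby metrics,
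\[
\Gamma_\perp(v):=|v|^2\,(J_1-|v|J_0)^{-1}J_1
\]
is smooth on the annulus and $C^2$-close to $\gamma(|v|)\Id$. It is singular exactly where $J_1$ is. It is symmetric, because $J_1^{-1}J_0$ is symmetric on the dense set where $J_1$ is invertible.

Define $\Gamma(v)$ on $\bigwedge^2T_xM$ by $\Gamma(\zeta\wedge v)=(\Gamma_\perp\zeta)\wedge v$ for $\zeta\perp v$, and as $(\gamma(|v|)+\varepsilon)\Id$ on the orthogonal complement of these bivectors. On the part of the annulus inside $\NF(x)$ we then have $B_x(v)(\xi,\xi)=\la\Gamma^{-1}Z,Z\ra$. With a fixed radial cut-off we interpolate between $\Gamma$ on $\{|v|\ge s_*-\delta\}$ and $\gamma\Id$ on $\{|v|\le s_*-2\delta\}$. We keep the name $\Gamma$ for the result.

Choose first $\varepsilon>0$ small, and then the metric close to the round one. We can arrange that:
\begin{itemize}
\item $\ddot\Gamma<0$ on $\{|v|\le s_*+\delta\}$, in every direction $\eta\neq0$;
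\item $\Gamma>0$ on $\{|v|\le s_*-\delta\}$, this ball lies in $\NF(x)$, and $\Gamma<0$ on $\{|v|=s_*+\delta\}$;
\item $\Gamma_\perp<(\gamma+\varepsilon)\Id$ on the annulus.
\end{itemize}
By the first two properties, $\{\Gamma>0\}$ is convex and has no segment in its boundary. By the third, a ray from the origin leaves this set exactly when $\Gamma_\perp$, and hence $J_1$, first becomes singular. So $\{\Gamma>0\}=\NF(x)$.

For $\xi\neq0$, the Hessian of $Q^2_{x,\xi}$ is positive definite on $\NF(x)\cap\{|v|>s_*-\delta\}$ by \eqref{eq:identity}. On $\{|v|\le s_*-\delta\}$ it is positive definite by closeness to the round case. Propositions \ref{prop:convex} and \ref{prop:regular} give (ii).
\end{proof}

\begin{remark}[The gap $1/2<r<1$]
The failure of (MTW) can also be read off from \eqref{eq:gamma}. For $1<\rho<2$, the quotient $B_x(sv)(\xi,\xi)/s$ converges, as $s\to\infty$, to a positive multiple of $|\xi\wedge v|^2/|v|$. Along $v=\xi+t\eta$ with $\xi,\eta$ orthonormal, this equals $t^2/\sqrt{1+t^2}$, which is strictly concave for $t>\sqrt2$.
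\end{remark}

\section{Operations on Euclidean domains}\label{sec:euclid}
We return to the setting of \cite{CCST}. In view of \cite{GGV,SS}, one expects the range not to be convex here. The following theorem determines which operations remain.

\begin{theorem}[Classification of operations]\label{thm:euclid}
Let $\Omega\subset\R^n$, $n\ge2$, be compact and convex with non-empty interior.
\begin{itemize}
\item[(i)] The only means that preserve the range are the weighted maxima. In particular, the range is not convex.
\item[(ii)] Suppose that $\Omega$ contains a closed ball of radius $\pi/2$. Then a continuous function $F:[0,\infty)^m\to[0,\infty)$ preserves the range if and only if
\begin{equation}\label{eq:ops}
F(a)=\max_{1\le i\le m}f_i(a_i),
\end{equation}
where each $f_i$ is a supremum of functions $s\mapsto bs+c$ with $b,c\ge0$.
\end{itemize}
\end{theorem}
\begin{proof}
Part (i) follows from Proposition \ref{prop:reduction} and Lemma \ref{lem:mtw}, since $\Omega$ is flat.

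\emph{Sufficiency in (ii).} The class $\Pot$ is closed under non-negative multiples and bounded suprema. So it is enough to show that $k(\cdot,y)+c\in\Pot$ for $c>0$. Fix $x$ and let $\ell=|x-y|$. If $\ell\ge\pi/2$, then $ck(\cdot,x)$ touches this function from below at $x$.

If $\ell<\pi/2$, write $1+ce^{\mathrm i\ell}=we^{\mathrm i\varphi}$ with $w>0$ and $\varphi\in[0,\ell]$. Let $y'$ be the point of the segment $[y,x]$ at distance $\varphi$ from $y$. If $|z-y'|<\pi/2$, then $\tau:=|z-y|<\pi$ and $|\tau-\varphi|\le|z-y'|$. Hence
\[
wk(z,y')\le w\cos(\tau-\varphi)=\cos\tau+c\cos(\tau-\ell)\le k(z,y)+c,
\]
with equality at $z=x$. For all other $z$ the left side vanishes.

\emph{Necessity in (ii).} Let $x$ be the centre of the ball, so that $I(x)=\R^n$. For $a>0$ and $p\in\R^n$, let $h_{a,p}:=aK_x(\cdot,p/a)\in\Pot$. This potential has value $a$ and gradient $p$ at $x$. Fix a unit vector $e$. For $s\in\R$ and $0\le t\le\pi/2$,
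\begin{equation}\label{eq:line}
h_{a,se}(x+te)=(a\cos t+s\sin t)_+ .
\end{equation}
Given $a\in(0,\infty)^m$, $a'\in\R^m$ and $t\in(0,\pi/2]$, we set $s_i:=(a_i'-a_i\cos t)/\sin t$. The potential $F(h_{a_1,s_1e},\dots,h_{a_m,s_me})$ then equals $F(a)$ at $x$ and $F(a'_+)$ at $x+te$.

First let $a\neq a'$ range over a compact subset of $(0,\infty)^m$, with $t=|a-a'|\le1$. The $s_i$ are bounded. So this potential is uniformly bounded, and hence uniformly Lipschitz. It follows that $F$ is locally Lipschitz on $(0,\infty)^m$.

Now let $F$ be differentiable at $a$, with $b=\nabla F(a)$, and put $c=F(a)-\la b,a\ra$. We claim that $b\ge0$ and $c\ge0$, that $F\ge c+\la b,\cdot\ra$, and that $b$ has at most one non-zero entry. If $F(a)=0$, then $b=0$ and the claim is clear. Otherwise Lemma \ref{lem:support} gives, for all $p_1,\dots,p_m\in\R^n$,
\begin{equation}\label{eq:opsupport}
F(h_{a_1,p_1},\dots,h_{a_m,p_m})\ge h_{F(a),\,\sum_ib_ip_i}.
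\end{equation}
Take $p_i=s_ie$ and evaluate at $x+te$. By \eqref{eq:line},
\[
F(a'_+)\ge c\cos t+\la b,a'\ra\qquad\text{for all }a'\in\R^m\text{ and }t\in(0,\pi/2].
\]
Letting $a_i'\to-\infty$ gives $b_i\ge0$. The choice $a'=a$, $t=\pi/2$ gives $c\ge0$. Letting $t\to0$ gives $F\ge c+\la b,\cdot\ra$.

Suppose that two entries of $b$ are positive, say $b_1$ and $b_2$. Choose a unit vector $e'\perp e$ and an angle $\vartheta\in(\pi/3,\pi/2)$, and put $\omega_\pm=e\cos\vartheta\pm e'\sin\vartheta$. In \eqref{eq:opsupport} take $p_1=L\omega_+/b_1$, $p_2=L\omega_-/b_2$ and $p_i=0$ for $i\geq3$. We evaluate at $z=x+\frac\pi2e$.

By \eqref{eq:line}, the right side equals $2L\cos\vartheta$. As $L\to\infty$, the points $E_x(p_1/a_1)$ and $E_x(p_2/a_2)$ converge to $x+\frac\pi2\omega_\pm$. These limits have distance $\pi\sin(\vartheta/2)>\pi/2$ from $z$. So for large $L$ all $m$ potentials vanish at $z$, and the left side equals $F(0)$. This is a contradiction, and the claim is proved.

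Points of differentiability are dense and $F$ is continuous. Hence $F$ is the supremum of these affine minorants. Grouping them by the variable on which they depend gives \eqref{eq:ops}.
\end{proof}

\begin{remark}[The operations on tangent vectors]
Multiplying a potential by $b$ multiplies the sample by $b^4$. The geodesic from $\mu_0$ corresponds to $f(s)=\sqrt{1-t+ts^2}$, which is of the form required in \eqref{eq:ops}. Taking the maximum of several potentials means selecting, at each point, the velocity and growth of the sample whose growth is largest there. On the domains in (ii), this selection is the only pointwise way to combine different samples.
\end{remark}

\section{Conclusion and outlook}
We restore the length scale $\kappa$. If a closed manifold of dimension at least two has diameter greater than $\kappa\pi/2$, then convexity of the range, continuity of logarithms and non-negative cross-curvature each occur only for the round sphere of radius $\kappa$. On a round sphere of radius $r$, the length scales with these properties are exactly $\kappa=r$ and $\kappa\ge2r$. On flat convex domains, weighted maxima are the only means that preserve the range.

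Several cases remain open. At diameter exactly $\pi/2$, we do not know whether a non-round metric on a topological sphere can have convex range. Below the threshold, Theorem \ref{thm:sharp}(ii) rules out metric rigidity, but the possible topological types are unknown. Finally, Theorem \ref{thm:euclid} does not cover non-local operations, or non-homogeneous operations on small domains.

\end{document}
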